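# Distributed Training of Large Graph Neural Networks at the Square Root of the Full Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graph with $n$ nodes is split among machines, $T$ gradient steps for a Graph Neural Network (GNN) can require order $nT$ transmitted numbers. Cerviño et al. showed that gradually relaxing the compression of the activations makes the gradient small infinitely often. Their theorem gives neither a rate nor a bound on communication. For smooth GNNs with normalized aggregation, we give a variable compression method whose whole sequence of projected gradients tends to zero. It keeps the $O(1/T)$ rate of full communication and, for a fixed architecture and number of machines, sends $\tilde O(\min\{T,\sqrt{nT}\})$ bits in total. This holds for every graph, however dense, and every partition. Two lower bounds complement the method. For $n\ge1/\sigma$, the optimal cost of reaching squared gradient norm $\sigma$ is $\Theta(\sigma^{-1}\log(2+n\sigma))$ bits. For $n\le T\le n^3$, no mechanism supplies equally accurate gradients with substantially fewer than $\sqrt{nT}$ bits.

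## I. Introduction

Graph Neural Networks learn from relational data by alternating graph convolutions with pointwise nonlinearities. Large graphs are stored on several machines, and each convolution then needs activations held elsewhere. If the partition cannot be controlled, almost every node may lie on a boundary.

Cerviño, Turja, Mostafa, Himayat and Ribeiro [1] proposed VARCO, which compresses these activations heavily at first and more lightly later. Their main theorem [1, Proposition 2] states that, for every $\sigma>0$, the squared gradient norm falls below $\sigma$ infinitely often. Its proof needs the compression error to vanish. With their coordinate masks, the cost of a step therefore approaches that of full communication.

Our improvement rests on two observations. First, an activation goes stale when the weights move, but the *function* from weights to activation does not. An unbiased estimate of that entire function fits in a constant expected number of bits. Second, once the machines share such estimates for the forward and backward passes, they can use their own edges to cancel all first-order errors. With $B\ge n$ samples, this lowers the mean squared error from $1/B$ to $n/B^2$.

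Our contributions are as follows.

1. We construct a compression mechanism that supplies gradients with mean squared error $O(1/M)$ along an adaptively chosen path of length $O(\sqrt M)$. It uses $\tilde O(\min\{M,\sqrt{nM},n^2\})$ bits (Proposition 1).
2. We strengthen "infinitely often" to convergence of the whole sequence, for every scheduler of unbounded accuracy. A doubling scheduler attains the rate $O(1/T)$ with $\tilde O(\min\{T,\sqrt{nT}\})$ bits (Proposition 2).
3. For $T\le n$, we prove that this cost is optimal among all training protocols, including its logarithm. For $n\le T\le n^3$, we prove that the mechanism is optimal up to logarithmic factors (Proposition 3).

We assume more smoothness than [1], and we bound row sums where [1] bounds a spectral norm. Section III discusses both changes.

## Related work

**Compressed and Stale Activations.** Error feedback gives an $O(1/T)$ rate for split networks at a fixed compression ratio [2]. Its step size shrinks in proportion to the ratio, so the guaranteed total volume does not improve in order. Deep pipelines are treated in [3]. For federated GNNs, [4] reaches squared gradient norm $\sigma$ in $O(\sigma^{-3/2})$ rounds, each carrying boundary embeddings. Our bound, $\tilde O(\min\{1/\sigma,\sqrt{n/\sigma}\})$, counts all bits in all rounds.

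**Sampling Based Methods.** Variance reduction with historical embeddings and gradients gives an $O(1/T)$ rate [5]. Neighbor sampling approximates embeddings in time independent of $n$ [6]. Our messages use the randomized multilevel estimator of Blanchet and Glynn [7], applied recursively as by Syed and Wang [8]. For nested expectations, Şen, Hu and Kuhn [9] obtain uniform estimates of values and pointwise estimates of gradients, and they reach stationarity with $O(\sigma^{-2})$ samples. We adapt these estimators to a norm that controls derivatives uniformly. Growing the sample during optimization is classical [10]. On their own, these tools stop at the Monte Carlo error $1/B$.

**First-Order Corrections.** Cancelling first-order errors is the idea behind adjoint error correction [11] and debiased estimation [12]. Gopalan et al. [13] use it to save communication in two-party bilinear estimation. We carry it through the layers of a nonlinear GNN, uniformly in the weights. We also correct a surrogate loss by occasional global gradients, as in [14].

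**Lower Bounds.** Ours belong to the family of Gap-Hamming bounds [15] and borrow Sherstov's use of Talagrand's inequality [16]. Sawettamalya and Yu [17] prove a general lemma for approximate sums, of the kind that underlies Proposition 3(a). We give direct proofs of the mean-square statements we need.

## II. Learning Graph Neural Networks

Let $S\in\mathbb R^{n\times n}$ be the graph shift operator, and let the rows of $X_0$ be the node features. As in [1], a GNN with $L$ layers, $K$ taps and pointwise nonlinearity $\rho$ computes
$$X_l=\rho\Big(\sum_{k=0}^{K-1}S^kX_{l-1}H_{l,k}\Big),\qquad l=1,\dots,L.$$
We collect the weights in $H\in\mathbb R^p$ and write $|\cdot|$ for the Euclidean norm.

### A. Empirical Risk Minimization

Let $\nu$ be the uniform distribution on the training nodes, and let $y_i$ be their labels. The risk is
$$f(H)=\sum_i\nu_i\,\ell\big(y_i,[X_L(H)]_i\big).$$
The analysis in [1] assumes that the filters stay bounded. We enforce this by the projection $\Pi$ onto a compact convex set $\mathcal W$, and measure stationarity by
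$$G(H)=\eta^{-1}\big(H-\Pi(H-\eta\nabla f(H))\big),$$
where $\eta$ is the step size. Whenever the projection is inactive, $G=\nabla f$.

## III. Distributed GNN Training

The nodes are partitioned arbitrarily among $Q\le n$ workers. The owner of node $i$ knows its features, its label, and row and column $i$ of $S$. The partition, training set and architecture are public. Workers communicate through a server, which starts with no data and decides who speaks next. We count every bit in either direction.

### A. Computing the Gradient Using Compressed Functions

Fix a number $A\ge2$.

**Assumption 1.** The functions $\rho$ and $\ell(y,\cdot)$ are $C^6$. Their values and first derivatives at $0$ are bounded by $A$. Their partial derivatives of orders $2$ to $6$ are bounded by $A$ everywhere.

**Assumption 2.** Feature coordinates lie in $[-1,1]$, there are at most $A$ classes, and $|H|\le A$ on $\mathcal W$.

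**Assumption 3.** $\sum_j|S_{ij}|\le1$ for every $i$.

Assumption 1 covers tanh, sigmoid, softplus and GELU, with cross-entropy or square loss. It excludes ReLU, as does the Lipschitz-gradient assumption of [1]. Assumption 3 holds for mean aggregation on every graph. A spectral bound alone cannot replace it (Remark 1).

Throughout, $C$ denotes a quantity at most $(pA)^c$, where $c$ depends only on $L$ and $K$. It may change between occurrences. It is thus polynomial in the width and independent of the graph, the partition, $Q$ and the accuracy. Appendix A shows that $|f|\le C$ on $\mathcal W$, and that $\nabla f$ has a Lipschitz bound $L_\nabla\in[1,C]$ there. We set $\eta=1/L_\nabla$.

**Definition 1.** A *compression mechanism of accuracy $M$* lets the server choose points $H_1,H_2,\ldots\in\mathcal W$ adaptively and obtain vectors $g_t$ such that
$$\mathbb E\sup_t|g_t-\nabla f(H_t)|^2\le C/M.$$
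We write $\Gamma=\sum_t|H_{t+1}-H_t|$ for the length of the path.

**Proposition 1 (Fixed Compression).** Under Assumptions 1–3, for integers $M\ge1$, there are mechanisms of accuracy $M$ whose expected numbers of bits are bounded as follows.

- (a) *Sampled mode,* for every $M$: $\;C\big(Q+M\log(2+Qn/M)\big)$.
- (b) *Corrected mode,* for $n<M\le n^3$: $\;CQ\sqrt{nM}\,\log(2M)\big(1+\sqrt{\mathbb E\Gamma^2/M}\big)$.
- (c) *Rounded mode,* for $M>n^3$: $\;Cn^2\log(2M)$. In this mode $|g_t-\nabla f(H_t)|\le C/M$ always.

*Proof.* See Appendix B. ∎

In the sampled mode, the server differentiates an average of unbiased estimates of the function $f$. In the corrected mode, the workers also weight the residuals of the forward equations by estimated backward signals. They report the gradient of this correction only when the weights have moved far enough. The rounded mode simply transmits the graph, which is affordable at that accuracy.

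## IV. FUNCO: Variable Compression of Functions

A *scheduler* is a deterministic, nondecreasing, unbounded sequence of positive integers $M_t$. The *doubling scheduler* takes $M_t$ to be the least power of two that is at least $t$.

**Algorithm 1 (FUNCO, FUNction COmpression).** Start from any $H_1\in\mathcal W$. For $t=1,2,\dots$:

1. If $t=1$ or $M_t\ne M_{t-1}$, start a fresh mechanism of accuracy $M_t$. Use mode (a) if $M_t\le n$, and otherwise mode (b) or (c).
2. Obtain $g_t$ at $H_t$ and set $H^+=\Pi(H_t-\eta g_t)$.
3. If $|H^+-H_t|>\eta M_t^{-1/2}$, set $H_{t+1}=H^+$. Otherwise set $H_{t+1}=H_t$.

### A. Convergence of the FUNCO Algorithm

**Proposition 2 (Scheduler Convergence and Communication).** Under Assumptions 1–3, the following hold for every graph and partition.

(a) For every scheduler, $G(H_t)\to0$ almost surely and in mean square.

(b) For every scheduler and every even $T$,
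$$\frac2T\sum_{t=T/2+1}^{T}\mathbb E|G(H_t)|^2\le C\Big(\frac1T+\frac1{M_{T/2+1}}\Big).$$

(c) For the doubling scheduler and $T\ge2$ a power of two, this bound is $C/T$. The expected number of bits in the first $T$ steps is at most
$$\begin{cases}C\big(Q\log T+T\log(2+Qn/T)\big),&T\le n,\\[2pt] CQ\sqrt{nT}\,\log T,&T>n.\end{cases}$$
If the sampled mode is used throughout, part (b) and the first of these bounds hold without the restriction $T\le n$.

*Proof.* See Appendix C. ∎

The gradients become more accurate during training, as in [1]. Here, however, the average cost of a step tends to zero.

## V. Efficiency

**Proposition 3 (Lower Bounds).** There are absolute constants $c_0,\sigma_0,m_0>0$ such that the following hold for $Q=2$. Protocols may use shared randomness, unlimited rounds and unlimited computation. Their cost is the largest expected number of bits over instances satisfying Assumptions 1–3.

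(a) There is a fixed architecture with $p=3$ such that, for all $\sigma\le\sigma_0$ and $n\ge1/\sigma$, every protocol whose server outputs $\hat H\in\mathcal W$ with $\mathbb E|G(\hat H)|^2\le\sigma$ costs at least $c_0\sigma^{-1}\log(2+n\sigma)$.

(b) Let $m\ge m_0$ and $n=5m$, and let $k\le m$ be a power of two. There are a two-layer architecture with $p,A=O(\log 2k)$ and a fixed path through $k$ points, of length less than $k$, with the following property. Giving the server the gradients at these points, with average mean squared error below $1/(1024mk^2)$, costs at least $c_0mk$.

*Proof.* See Appendix D. ∎

Run the sampled mode with $T$ of order $C/\sigma$ and output a random iterate from the second half. For fixed $Q$ and architecture, its cost matches part (a) up to a constant. In this regime, a deep nonlinear GNN needs no more bits, in order, than a linear filter does.

In part (b), put $M=nk^2$. The bound is $\Omega(\sqrt{nM})$, the path is shorter than $\sqrt M$, and $C$ is polylogarithmic in $n$. Proposition 1(b) is therefore tight up to logarithmic factors. This concerns accurate gradients. We do not claim that $\sqrt{n/\sigma}$ is optimal for finding a stationary point by other means.

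## VI. Conclusion

Compressing activations as functions of the weights preserves the rate of full communication at roughly the square root of its cost, and at less than that when $T\le n$. The results are theoretical. The exponent in $C$ grows quickly with depth. The messages must be stored, and they contain quantized features and labels, so we make no privacy claim. ReLU networks and the optimal dependence on depth are not addressed.

## Appendix A. Compression Mechanism

Let $\Omega=\{|H|\le A\}$. For a $C^3$ function $u$ on $\Omega$ with at most $C$ components, let $\|u\|$ be the $L^{2p}$ norm of $|(u,Du,D^2u,D^3u)|$ under the uniform probability on $\Omega$. For random $u$, put $\|u\|_s=(\mathbb E\|u\|^s)^{1/s}$. A constant $C_s$ is like $C$, except that its exponent may also depend on $s$. Call a map *$r$-regular* if it is $C^r$ and its derivatives of orders $0,\dots,r$ are bounded by $C$.

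**Lemma 1 (Function Norm).**

(i) $\sup_\Omega|D^ru|\le C\|u\|$ for $r\le2$.

(ii) Inner, matrix and tensor products satisfy $\|uv\|\le C\|u\|\|v\|$. If $\varphi$ is 3-regular, then $\|\varphi(u)\|\le C(1+\|u\|)^3$.

(iii) For independent centered $u_i$ and $s\ge2$, $\|\sum_iu_i\|_s\le C_s(\sum_i\|u_i\|_s^2)^{1/2}$.

*Proof.* For $x\in\Omega$ and $0<t\le1$, the map $y\mapsto x+t(y-x)$ sends $\Omega$ into itself and has Jacobian $t^p$. With $y$ uniform on $\Omega$, Hölder's inequality gives
$$|v(x)-\mathbb E_yv(y)|\le2A\int_0^1\mathbb E_y|Dv(x+t(y-x))|\,dt\le2A\|Dv\|_{L^{2p}}\int_0^1t^{-1/2}dt.$$
Taking $v=D^ru$ proves (i).

In the product and chain rules through order three, each term contains at most one third derivative of $u$ or $v$. Bounding the other factors by (i) proves (ii).

The space $L^{2p}(\ell_2)$ has type 2 with constant $O(\sqrt p)$. Together with Kahane's inequality, this gives $\|\sum\epsilon_iv_i\|_s\le O(\sqrt{ps})(\sum\|v_i\|^2)^{1/2}$ for fixed $v_i$ and independent signs $\epsilon_i$ [18]. Symmetrization and Minkowski's inequality in $L^{s/2}$ then prove (iii). ∎

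We next recall the estimator of [7]. Let $Z_1,Z_2,\dots$ be independent copies of a random function $Z$. Independently, draw $N=k$ with probability $\pi_k=2^{-k}k^{-2}$ for $k\ge1$, and $N=0$ with the remaining probability. Let $\bar Z_k$ be the average of the first $2^k$ copies, and let $\bar Z_k',\bar Z_k''$ be the averages of the two halves. Define
$$\Delta_k=\psi(\bar Z_k)-\tfrac12\psi(\bar Z_k')-\tfrac12\psi(\bar Z_k''),\qquad U=\psi(Z_1)+\mathbf 1_{N\ge1}\,\Delta_N/\pi_N.\tag{1}$$
The expected number of copies used is $\mathbb E2^N\le1+\sum_k k^{-2}<3$.

**Lemma 2 (Bias Removal).** Let $\psi$ be 5-regular. Suppose that $\mathbb EZ=z$, $\|z\|\le C$, and $\|Z-z\|_s\le C_s\delta$ for all $s\ge2$, where $\delta\le1$. Then $\mathbb EU=\psi(z)$ and
$$\|U-\psi(z)-D\psi(z)(Z_1-z)\|_s\le C_s\delta^2.$$
In particular, $\|U-\psi(z)\|_s\le C_s\delta$.

*Proof.* Let $R(v)=\psi(v)-\psi(z)-D\psi(z)(v-z)$. The integral form of Taylor's remainder and Lemma 1(ii) give
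$$\|R(v)\|\le C(1+\|v-z\|)^3\|v-z\|^2.$$
By Lemma 1(iii), $\|\bar Z_k-z\|_s\le C_s\delta2^{-k/2}$ for all $s$. Hölder's inequality then gives $\|R(\bar Z_k)\|_s\le C_s\delta^22^{-k}$.

The affine part of $\psi$ cancels in $\Delta_k$, so $\|\Delta_k\|_s\le C_s\delta^22^{-k}$. Therefore
$$\mathbb E\|\mathbf 1_{N\ge1}\Delta_N/\pi_N\|^s=\sum_k\pi_k^{1-s}\,\mathbb E\|\Delta_k\|^s\le(C_s\delta^2)^s\sum_k2^{-k}k^{2s-2}.$$
The series converges. The function to be bounded is $R(Z_1)+\mathbf 1_{N\ge1}\Delta_N/\pi_N$, so the estimate follows. Finally, the expectations telescope to $\mathbb EU=\lim_k\mathbb E\psi(\bar Z_k)=\psi(z)$. ∎

A *stage recursion* has the form
$$u_{0,i}(H)=(H,w_i),\qquad z_{d,i}=\Big(u_{d-1,i},\ \sum_jP^d_{ij}u_{d-1,j}\Big),\qquad u_{d,i}=\psi_d(z_{d,i}).\tag{2}$$
The number of stages is bounded in terms of $L$ and $K$, and the dimensions are at most $C$. The maps $\psi_d$ are public and 5-regular. The coordinates of $w_i$ lie in $[-1,1]$, and each $P^d$ has absolute row sums at most one. The owner of $i$ knows $w_i$ and row $i$ of each $P^d$. By Lemma 1(ii) and induction, $\|u_{d,i}\|,\|z_{d,i}\|\le C$.

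The GNN is such a recursion, with $J=LK+1$ stages and $P^d=S$. Here $w_i$ holds the features and the one-hot label, which is zero for unlabeled nodes. The state carries $H$ and the label along. Each layer uses $K-1$ stages to form and store its shifts, and one to apply the weights and $\rho$. The last stage evaluates the loss, extended linearly in the one-hot label.

By Assumptions 1–3, all true states have length at most $C$ for $H\in\Omega$. Multiplying the stage maps by smooth cutoffs equal to one on a larger ball makes them 6-regular and changes no true state. Thus $f=\sum_i\nu_iu_{J,i}$ and $\|f\|\le C$. Lemma 1(i) gives the bounds on $f$ and $L_\nabla$ stated in Section III.

**Lemma 3 (Messages).** In a stage recursion, each $u_{d,i}$ and $z_{d,i}$ is the mean of a random function, called a *message*. A message has $\|\cdot\|_s\le C_s$ for all $s$, and a description of expected length at most $C$ bits. For any list of requests of expected length $m$, the server can obtain independent messages at expected cost $C(Q+m\log(2+Qn/m))$.

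*Proof.* We define the messages recursively.

- For $u_{0,i}$, round each coordinate of $w_i$ without bias to $\pm1$.
- For $z_{d,i}$, choose $j$ with probability $|P^d_{ij}|$, and no node with the remaining probability. Pair a fresh message for $u_{d-1,i}$ with $\operatorname{sign}(P^d_{ij})$ times a fresh message for $u_{d-1,j}$. Use zero for the latter if no node was chosen.
- For $u_{d,i}$, apply (1) with $\psi_d$ to fresh messages for $z_{d,i}$.

Induction and Lemma 2 with $\delta=1$ give the means and moments.

A message is a tree. It is described by its levels $N$ in unary, its signs in $\{0,\pm1\}$, and its leaf bits, and it contains no node names. A message for $u_{d,i}$ has fewer than six children at stage $d-1$ in expectation. Its expected length is therefore at most $C$.

To build the messages, process the stages from last to first. Suppose worker $q$ has $m_q$ requests at some stage, and put $m'=\sum_qm_q$. The worker sends $m_q$ in unary, followed by the *multiset* of requested nodes. There are at most $\binom{n+m_q}{m_q}$ such multisets, and
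$$\prod_q\binom{n+m_q}{m_q}\le\binom{Qn+m'}{m'}\le e^{\phi(m')},\qquad\phi(x)=x\ln\big(e(1+Qn/x)\big).$$
The server forwards the requests to the owners in the same way. The stage thus costs $O(Q+\phi(m'))$ bits. Since $\phi$ is increasing and concave and $\mathbb Em'\le Cm$, Jensen's inequality gives the stated bound.

Answers return in sorted node order, so they need no addresses. Each answer bit is forwarded at most twice per stage, which adds $Cm$ expected bits. ∎

## Appendix B. Proof of Proposition 1

### A. Sampled Mode

The server draws $m$ independent nodes $i\sim\nu$ and averages one message for $u_{J,i}$ per draw. By Lemmas 1 and 3, the average $\hat f_m$ satisfies
$$\|\hat f_m-f\|_2\le C/\sqrt m.\tag{3}$$
Take $g_t=\nabla\hat f_M(H_t)$. Lemma 1(i) bounds the error at all points simultaneously, and Lemma 3 bounds the cost.

### B. Corrected Mode

Put $B=\sqrt{nM}\ge n$. We first allocate samples to the nodes. We then construct an estimate of $f$ with no first-order error, and finally show how to query it cheaply.

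**Step 1: node weights.** Start from $\mu=0$. Repeatedly replace every $\mu_j$ by the least integer power of two that is at least
$$\nu_j+\frac1n+\frac14\sum_i\mu_i|S_{ij}|.$$
The iteration is monotone. It preserves $\sum_j\mu_j\le8$, because the new sum is at most $2(2+8/4)$. It therefore stops at a vector satisfying
$$\mu_j\ge\nu_j+\frac1n,\qquad\sum_i\mu_i|S_{ij}|\le4\mu_j,\qquad\sum_j\mu_j\le8.\tag{4}$$
Coordinate $j$ changes at most $1+\log_2(n\mu_j)\le2n\mu_j$ times, so there are at most $16n$ changes. The owners compute and broadcast them using $O(Qn\log2n)$ bits.

Set $k_i=\lceil B\mu_i\rceil$. Since $B\mu_i\ge1$, we have $\sum_ik_i\le16B$.

**Step 2: backward signals.** Write $[\mathcal Su]_i=(u_i,[Su]_i)$, so that $z_d=\mathcal Su_{d-1}$. Define the following functions of $H$:
$$\lambda_{J,i}=\nu_i,\qquad\Lambda_{d,i}=D\psi_d(z_{d,i})^\top\lambda_{d,i},\qquad\lambda_{d-1}=\mathcal S^\top\Lambda_d.\tag{5}$$
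Put $a_{d,i}=\lambda_{d,i}/\mu_i$ and $b_{d,i}=\Lambda_{d,i}/\mu_i$. Primes denote the two blocks corresponding to those of $z_{d,i}$. Then
$$b_{d,i}=D\psi_d(z_{d,i})^\top a_{d,i},\qquad a_{d-1,j}=b'_{d,j}+4\sum_iP_{ji}b''_{d,i},\qquad P_{ji}=\frac{\mu_iS_{ij}}{4\mu_j}.$$
By (4), $P$ has absolute row sums at most one and $a_{J,i}\in[0,1]$. The owner of $j$ knows row $j$ of $P$.

Append $a_{J,i}$ to the input, run the forward stages while storing all $z_{d,i}$, and then run these backward stages. All states are bounded by $C$, and $D\psi_d$ is 5-regular. After another cutoff, this is a stage recursion. Hence $\|\lambda_{d,i}\|,\|\Lambda_{d,i}\|\le C\mu_i$, and Lemma 3 supplies messages for $b_{d,i}$.

**Step 3: the corrected estimate.** Construct the following for all $i$ and $1\le d\le J$, with independent randomness for each item, node and stage.

- Obtain $\hat u_{0,i}$ by rounding $w_i$ without bias to multiples of $1/k_i$.
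- Let $Z$ be an average of $k_i$ messages for $z_{d,i}$. Apply (1) with $\psi_d$ to copies of $Z$, and set $\hat z_{d,i}=Z_1$ and $\hat u_{d,i}=U$.
- Let $\hat\Lambda_{d,i}$ be $\mu_i$ times an average of $k_i$ messages for $b_{d,i}$.

The server collects these functions and broadcasts them. Their total expected description length is at most $CB$, so by Lemma 3 this costs $CQB\log2n$ expected bits. With inner products summed over the nodes, define
$$F=\langle\nu,\hat u_J\rangle+\sum_{d=1}^J\big\langle\hat\Lambda_d,\ \mathcal S\hat u_{d-1}-\hat z_d\big\rangle.$$
We claim that
$$\|F-f\|_2\le C\sqrt n/B=C/\sqrt M.\tag{6}$$

Write $\alpha_d=\hat u_d-u_d$, $\zeta_d=\hat z_d-z_d$ and $\xi_d=\hat\Lambda_d-\Lambda_d$. Put $\theta_0=\alpha_0$ and $\theta_{d,i}=\alpha_{d,i}-D\psi_d(z_{d,i})\zeta_{d,i}$. All these errors are centered.

We have $\mathcal S\hat u_{d-1}-\hat z_d=\mathcal S\alpha_{d-1}-\zeta_d$. By (5), $\langle\Lambda_d,\mathcal S\alpha_{d-1}\rangle=\langle\lambda_{d-1},\alpha_{d-1}\rangle$ and $\langle\Lambda_d,\zeta_d\rangle=\langle\lambda_d,D\psi_d(z_d)\zeta_d\rangle$. Substitution gives the exact identity
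$$F-f=\sum_{d=0}^J\langle\lambda_d,\theta_d\rangle+\sum_{d=1}^J\langle\mathcal S^\top\xi_d,\alpha_{d-1}\rangle-\sum_{d=1}^J\langle\xi_d,\zeta_d\rangle.\tag{7}$$

Lemma 1(iii), Lemma 2 with $\delta=k_i^{-1/2}$, and the rounding rule for $d=0$ give
$$\|\theta_{d,i}\|_2\le\frac C{B\mu_i},\qquad\|\alpha_{d,i}\|_2,\ \|\zeta_{d,i}\|_2\le\frac C{\sqrt{B\mu_i}},\qquad\|\xi_{d,i}\|_2\le C\sqrt{\frac{\mu_i}B}.$$
The $\xi_{d,i}$ are independent. By Lemma 1(iii), the bound $|S_{ij}|\le1$, and (4),
$$\|[\mathcal S^\top\xi_d]_j\|_2^2\le\frac CB\Big(\mu_j+\sum_iS_{ij}^2\mu_i\Big)\le\frac{C\mu_j}B.$$

Each inner product in (7) is a sum of $n$ node terms. Conditionally on all the $\xi$'s, these terms are independent and centered. Since the $\xi$'s are independent of the other errors, Lemma 1(ii) shows that each term has $\|\cdot\|_2\le C/B$. Apply Lemma 1(iii) conditionally with $s=2$, square, and take expectations. Each inner product then has norm at most $C\sqrt n/B$, which proves (6).

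**Step 4: answering queries.** Write $F=F_0+\sum_qF_q$, where
$$F_q=\sum_d\ \sum_{i\text{ owned by }q}\ \sum_jS_{ij}\langle\hat\Lambda''_{d,i},\hat u_{d-1,j}\rangle.$$
The server knows $F_0$, and worker $q$ knows $F_q$. Also $\|F_q\|_2\le C\sum_i\mu_i\le C$.

The server additionally obtains $\hat f=\hat f_{\lceil B\rceil}$ as in (3), and puts $r=\sqrt{B/M}$. It keeps an anchor $\bar H$, which it refreshes at the first query and whenever $|H_t-\bar H|>r$.

To refresh, it rounds $H_t$ toward zero on a grid of width $r/(2\sqrt p)$. This gives $\bar H\in\Omega$ within distance $r/2$ of $H_t$. It sends $\bar H$ to the workers, and each returns $\nabla F_q(\bar H)$ with error at most $1/(QM)$. The server thus obtains a vector $v$ within $1/M$ of $\nabla F(\bar H)$. It answers each query with
$$g_t=\nabla\hat f(H_t)-\nabla\hat f(\bar H)+v.$$
Lemma 1(i), applied to the Hessian of $\hat f-f$ and the gradient of $F-f$, gives
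$$\sup_t|g_t-\nabla f(H_t)|\le Cr\|\hat f-f\|+C\|F-f\|+1/M.$$
By (3) and (6), the mean square of the right side is at most $C/M$.

The path advances by more than $r/2$ between refreshes, so there are at most $1+2\Gamma/r$ of them. Each costs at most $C\sum_q(\log2M+\|F_q\|)$ bits. By Cauchy–Schwarz, their expected total cost is at most
$$CQ\log(2M)\big(1+\sqrt{\mathbb E\Gamma^2}/r\big).$$
Finally, $\sqrt M/r=M^{3/4}n^{-1/4}\le\sqrt{nM}$, because $M\le n^3$. Adding the costs of Steps 1 and 3 and of $\hat f$ proves (b).

### C. Rounded Mode

The workers send the labels. They also send the features and the entries of $S$, rounded toward zero to multiples of $1/(nM)$. This takes $Cn^2\log2M$ bits.

The rounded matrix satisfies Assumption 3, and each row changes by at most $1/M$ in $\ell_1$. By Lemma 1(ii), every $\psi_d$ is $C$-Lipschitz in $\|\cdot\|$ on sets of norm at most $C$. Induction in (2) shows that the rounded risk is within $C/M$ of $f$ in this norm. The server uses its gradient, and Lemma 1(i) proves (c). ∎

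## Appendix C. Proof of Proposition 2

We first prove a descent inequality. It yields the convergence statements and also bounds the path length in Proposition 1(b).

Put $e_t=|g_t-\nabla f(H_t)|$ and $s_t=|H_{t+1}-H_t|/\eta$. The projection satisfies $\langle g_t,H^+-H_t\rangle\le-|H^+-H_t|^2/\eta$. If the step is taken, smoothness gives
$$f(H_{t+1})-f(H_t)\le-\tfrac\eta2s_t^2+\eta e_ts_t\le-\tfrac\eta4s_t^2+\eta e_t^2.\tag{8}$$
If the step is skipped, (8) is trivial. Since $\Pi$ is nonexpansive, in both cases
$$|G(H_t)|\le s_t+M_t^{-1/2}+e_t.\tag{9}$$

(a) From some time on, the rounded mode is in use and $e_t\le C/M_t\le M_t^{-1/2}/4$. Every later step that is taken has $e_t\le s_t/4$, so it decreases $f$ by at least $3\eta s_t^2/16$. Since $f$ is bounded, $\sum_ts_t^2<\infty$. Now (9) gives $G(H_t)\to0$. Convergence in mean square follows because $|G|\le C$.

(b) Sum (8) over an interval $I$ and use $\mathbb Ee_t^2\le C/M_t$. This gives
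$$\sum_{t\in I}\mathbb Es_t^2\le C+C\sum_{t\in I}1/M_t.\tag{10}$$
Combine (9) and (10) for $I=(T/2,T]$. This argument does not depend on the mode.

(c) The phase with $M_t=M$ has at most $M$ steps. By Cauchy–Schwarz and (10), its path satisfies $\mathbb E\Gamma^2\le CM$. By Proposition 1, every phase with $M>n$ therefore costs at most $CQ\sqrt{nM}\log2M$. For $M>n^3$ this uses $n^2\le\sqrt{nM}$. These costs sum geometrically to at most $CQ\sqrt{nT}\log T$.

For the sampled phases, use $\log(2+Qn/M)\le\log(2+Qn/T)+\log(T/M)$. Over powers of two $M\le T$, we have $\sum M\le2T$ and $\sum M\log(T/M)=O(T)$. This proves the first bound. When $T>n$, it shows that the phases with $M\le n$ cost at most $CQn$, which the second bound absorbs. ∎

## Appendix D. Proof of Proposition 3

We begin with two lemmas.

**Lemma 4 (Large Rectangles).** Suppose two workers have independent inputs, and a protocol sends at most $b$ bits in expectation. Put $\beta=(4b+3)\ln2$. Given the random bits and the transcript, the inputs are conditioned on a product set $\mathcal A\times\mathcal B$. With probability at least $1/2$, both factors have prior probability at least $e^{-\beta}$.

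*Proof.* With the random bits fixed, each transmitted bit depends on earlier bits and on at most one input. This gives the product structure. By Markov's inequality, the transcript is longer than $4b$ with probability at most $1/4$. There are fewer than $2^{4b+1}$ other transcripts, so those of probability below $2^{-4b-3}$ have total mass at most $1/4$. ∎

**Lemma 5 (Residual Covariance).** Let $V$ be a uniform sign vector. Let $\Sigma$ be its covariance conditioned on an event of probability at least $e^{-\beta}$, where $\beta\ge1$. Then $\Sigma\succeq(I-P)/8$ for an orthogonal projection $P$ of rank at most $1024\beta$.

*Proof.* Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/8$, and let $d$ be its rank. We may assume $d\ge1024$. Let $\bar v$ be the conditional mean and put $h(V)=|P(V-\bar v)|$. Conditionally, $\mathbb Eh^2\le d/8$, so $h\le\sqrt d/2$ with conditional probability at least $1/2$.

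Unconditionally, $\mathbb Eh^2\ge d$. Talagrand's inequality [19] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/16}$. Integrating this tail shows that the median of $h$ is at least $\sqrt d-8\ge3\sqrt d/4$. Hence $e^{-\beta}/2\le4e^{-d/256}$, and so $d\le1024\beta$. ∎

### A. Stationary Points

Put $m=\lfloor10^{-9}/\sigma\rfloor$ and $k=\lfloor n/(3m)\rfloor$. Then $k\ge\max\{10^8,2+n\sigma\}$.

Worker 1 owns training nodes $r_i$ and nodes $w_{ij}$, for $i\le m$ and $j\le k$, all with feature zero. Worker 2 owns nodes $v_{ij}$ whose features $V_{ij}$ are independent uniform signs. Join every $w_{ij}$ to $v_{ij}$. Join each $r_i$ to one $w_{ij}$, chosen uniformly and independently, and record these choices in $U\in\{0,1\}^{m\times k}$. Only worker 1 knows $U$. The remaining nodes are isolated, and $S$ is mean aggregation.

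Take $L=1$, $K=3$, $\rho(z)=z$, loss $(1-z)^2/2$, and weights $(h_0,h_1,h_2)\in\mathcal W=[-2,2]^3$. With $Z=\langle U,V\rangle$,
$$f=\frac12-\frac{h_2Z}{2m}+\frac{h_2^2}8.$$
A gradient step with $\eta\le1$ moves $h_2$ toward $2Z/m\in[-2,2]$, so $G=\nabla f$. An output $\hat H$ therefore gives an estimate $\hat Z=m\hat h_2/2$ with
$$|G(\hat H)|^2=(\hat Z-Z)^2/(4m^2).\tag{11}$$

Suppose that $\beta\le10^{-6}m\ln k$. Fix a large rectangle $\mathcal A\times\mathcal B$ from Lemma 4. Let $\Sigma$ and $P$ come from Lemma 5 applied to $V\in\mathcal B$.

For a unit vector $x\in\mathbb R^{m\times k}$, call an entry *large* if $x_{ij}^2>1/(m\sqrt k)$. The other entries contribute at most $\sqrt m\,k^{-1/4}\le\sqrt m/6$ to $\langle x,U\rangle$. By Cauchy–Schwarz, $\langle x,U\rangle\ge\sqrt m/3$ thus requires $U$ to hit at least $m/36$ large entries.

There are at most $m\sqrt k$ large entries. Under the prior, the number of hits is a sum of independent indicators with mean at most $m/\sqrt k$. Chernoff's bound gives
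$$\Pr\big(\langle x,U\rangle\ge\sqrt m/3\big)\le(36e/\sqrt k)^{m/36}\le k^{-m/144}.$$
The unit sphere of the range of $P$ has a $1/2$-net of size at most $5^{1024\beta}$, and $|PU|\le2\max_x\langle x,U\rangle$ over this net. Therefore
$$\Pr(|PU|^2\ge m/2)\le5^{1024\beta}k^{-m/144}\le e^{-\beta}/2.$$
Given $U\in\mathcal A$, it follows that $|PU|^2<m/2$ with probability at least $1/2$.

On the rectangle, $\hat Z$ is constant and $U,V$ are independent. Since $|U|^2=m$,
$$\mathbb E[(Z-\hat Z)^2\mid\mathcal A\times\mathcal B]\ge\mathbb E[U^\top\Sigma U\mid\mathcal A]\ge\tfrac18\,\mathbb E[m-|PU|^2\mid\mathcal A]\ge m/32.$$
Lemma 4 and (11) now give $\mathbb E|G(\hat H)|^2\ge1/(256m)>\sigma$, a contradiction. Hence $\beta>10^{-6}m\ln k$, which proves (a) for small enough $\sigma_0$.

### B. Gradients Along a Path

Let $\mathcal C=\{0,1\}^{\log_2k}$. Each worker owns $k$ dictionary nodes with features $(1,j)$, $j\in\mathcal C$, and $m$ relay nodes. Relay $i$ of worker 1 aggregates its own dictionary with weights $X_{ij}/k$. Relay $i$ of worker 2 does the same with weights $Y_{ij}/k$. Here $X$ and $Y$ are independent uniform sign matrices, each known to one worker.

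Worker 1 also owns $m$ training nodes. The $i$th aggregates the two $i$th relays with weights $1/2$. All other features and entries of $S$ are zero, and isolated nodes bring the total to $5m$.

Take $L=2$, $K=3$, scalar activations and loss $z^2/2$. Fix a smooth $\rho$ with $\rho(z)=z$ for $z\le1$ and $\rho(z)=\cos\pi z$ for $z\ge2$. The point indexed by $c\in\mathcal C$ has $H_{1,0}=(2,c)$, $H_{2,2}=1$, and all other weights zero. Let $\mathcal W$ be a ball of radius $O(\log2k)$ containing these points. A Gray code visits them along a path of length $k-1$.

At point $c$, dictionary node $j$ has activation $(-1)^{\langle c,j\rangle}$. Define $U_c\in\mathbb R^m$ by
$$U_{c,i}=k^{-1/2}\sum_j(-1)^{\langle c,j\rangle}X_{ij},$$
and define $V_c$ in the same way from $Y$. The maps $X\mapsto U$ and $Y\mapsto V$ are orthogonal. At point $c$,
$$\frac{\partial f}{\partial H_{2,2}}=\frac{|U_c+V_c|^2}{4mk}=\frac{|U_c|^2+|V_c|^2}{4mk}+\frac{\langle U_c,V_c\rangle}{2mk}.\tag{12}$$

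Suppose that $\beta\le mk/4096$, and condition on a large rectangle. By Lemma 5, the covariances of $U$ and $V$ satisfy $\Sigma\succeq(I-P)/8$ and $\Sigma'\succeq(I-P')/8$, where $P$ and $P'$ have rank at most $1024\beta$. A subscript $c$ denotes the corresponding $m\times m$ diagonal block.

By independence, $\langle U_c-\mathbb EU_c,V_c-\mathbb EV_c\rangle$ is orthogonal to every function of $U$ alone and to every function of $V$ alone. The variance of (12) is therefore at least $\operatorname{tr}(\Sigma_c\Sigma_c')/(2mk)^2$. Moreover,
$$\sum_c\operatorname{tr}(\Sigma_c\Sigma'_c)\ge\frac1{64}\sum_c\operatorname{tr}\big((I-P_c)(I-P'_c)\big)\ge\frac{mk-2048\beta}{64}\ge\frac{mk}{128}.$$
The server's answers are constant on the rectangle. Averaging over $c$ and applying Lemma 4 shows that their mean squared error is at least $1/(1024mk^2)$, a contradiction. Thus $\beta>mk/4096$, which proves (b) for large enough $m_0$. ∎

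**Remark 1 (A spectral bound is not enough).** In the vector-in-subspace problem, one party has a unit vector $u\in\mathbb R^d$ and the other has an orthogonal projection $P$ of rank $d/2$. Deciding whether $|Pu|$ is $0$ or $1$ with error probability $1/3$ requires $\Omega(d^{1/3})$ bits [20].

Form a directed chain of four groups of $d$ nodes, and give the first two groups to worker 1. The first group has feature one and the others have feature zero. Let the three blocks of $S$ be an orthogonal map sending $\mathbf 1$ to $\sqrt d\,u$, the identity, and $P$. Label the last group $0$. Add a second chain with identity blocks and final label $1$. Then $S$ has spectral norm at most one.

A four-tap linear filter with weights in $[-2,2]^4$ and square loss has
$$f=\tfrac14\big(h_3^2|Pu|^2+(1-h_3)^2\big).$$
Any point with $|G|<1/8$ determines $|Pu|$. By Markov's inequality, reaching $\sigma=10^{-3}$ therefore requires $\Omega(n^{1/3})$ bits. Under Assumption 3, $O(\log n)$ bits suffice.
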